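# A Short Proof of Stability for Quasi Time Optimal Receding Horizon Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Bania's stability theorem for receding horizon control with a free horizon and adapted weights. The theorem says that the closed loop state tends to zero if a terminal decrease condition holds, the increments of the weights obey a budget inequality, and the weight of the running cost eventually stays away from zero. The proof is a counting argument: each sampling interval in which the state is found outside a given ball lowers the optimal cost by a fixed amount. It needs no bound on the horizons or the state, no value function between sampling instants, and no appeal to Barbalat's lemma. The same count proves convergence of Bania's quasi time optimal algorithm under its original assumptions.

**Introduction.** A controller which pays for deviations of the state out of a finite budget can afford only finitely many large deviations, provided that each has a minimum price. In receding horizon control the budget is the optimal cost. The minimum price exists because the state moves with bounded speed near the target, so it cannot pass through a spherical shell around the target in arbitrarily short time. Its speed farther away is irrelevant. This paper turns these two remarks into a proof of the main theorem of Bania [1, theorem 3.1].

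The proof in [1] follows the established route for continuous time predictive control [2, 4, 5, 6]. The value function is estimated both at and between the sampling instants, in three cases depending on the horizon. This bounds the horizons and the integral of the running cost. An exponential growth estimate, which needs a bounded terminal set and a global Lipschitz condition, then bounds the state and its derivative. An extension of Barbalat's lemma ends the argument. We know of no other proof of the theorem. Barbalat's lemma has a short direct proof [3], but substituting it leaves the earlier steps in place, since they supply the uniform continuity it requires. We replace the whole chain by one subtraction and one estimate on a single sampling interval.

The tools are not new. Comparison with a shifted and prolonged control is standard [2, 5], and our comparison control is the one used in [1]. A discrete form of its horizon rule appears in [11]. Estimates of the value function over whole sampling intervals are used, for example, in [7]. Lemma 1.1 is the classical annulus argument of Lyapunov theory, associated with Marachkov's theorem (see [8]). The same mechanism underlies Barbalat's lemma and its relatives [3, 9, 13]. Our contribution is to apply it directly to the cost of one step, which makes the global estimates unnecessary.

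There are four chapters. Chapter 1 introduces the system and proves the only lemma. Chapter 2 defines the optimal control problem and the control schema. Chapter 3 proves the stability theorem. Chapter 4 is an application, which recovers the convergence of the algorithm in [1, theorem 4.1].

**Notation.** We write $\|x\|$ for the Euclidean norm. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. The sampling time $\delta>0$ and the minimal horizon $T_{\min}\ge\delta$ are fixed, and $t_i=i\delta$. For any sequence, $\Delta a_i=a_{i+1}-a_i$.

**1. The system and a property of its solutions.** Consider the plant

$$\dot x=f(x,u),\qquad x(0)=x_0,\qquad u(t)\in U, \tag{1.1}$$

where $f:R^n\times R^m\to R^n$ is of class $C^1$ and $U$ is compact. All controls are piecewise continuous with values in $U$. We are also given a terminal set $\Omega\subset R^n$, a terminal penalty $q\ge0$ of class $C^1$, and a continuous running cost $L$ with

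$$L(x,u)\ge\alpha_L(\|x\|),\qquad \alpha_L\in\mathcal K.$$

All of these assumptions hold in the setting of [1].

For $r>0$ let $M_r>0$ be an upper bound for $\|f\|$ on the compact set $\{\|x\|\le r\}\times U$, and put

$$\beta(r)=\alpha_L(r/2)\,\min\Big\{\frac{\delta}{2},\ \frac{r}{2M_r}\Big\}>0 .$$

**Lemma 1.1.** Let $x$ solve $\dot x=f(x,u)$ on a compact interval $I$ of length at least $\delta/2$. If $\|x(s)\|\ge r$ for some $s\in I$, then $\int_I L(x,u)\,dt\ge\beta(r)$.

*Proof*: This is clear if $\|x\|\ge r/2$ throughout $I$. Otherwise, by continuity, $I$ has a subinterval on which $r/2\le\|x\|\le r$ and at whose two ends $\|x\|$ takes the values $r/2$ and $r$. On this subinterval $\|\dot x\|\le M_r$, so its length is at least $r/(2M_r)$. The integrand there is at least $\alpha_L(r/2)$. □

**2. Optimal control problem.** Both the control and the horizon are optimized.

**Definition 2.1.** A pair $(u,T)$ is admissible at the state $x_{t_i}$ if $T\ge T_{\min}$ and the control $u$ steers the plant from $x(t_i)=x_{t_i}$ to a point $x(t_i+T)\in\Omega$. □

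**Problem** $P(t_i,x_{t_i})$: For given weights $\varepsilon_i\in[0,1]$ and $\rho_i\ge1$, minimize over admissible pairs the cost

$$T+\varepsilon_i\int_{t_i}^{t_i+T}L(x,u)\,dt+\rho_i\,q(x(t_i+T)). \tag{2.1}$$

We denote a solution by $(\bar u^i,\bar T_i)$, its trajectory by $\bar x^i$, its end point by $z_i=\bar x^i(t_i+\bar T_i)$, and its cost by $V_i\ge0$. As in [1], attainment of the minimum is a standing assumption. We need it only for problems that arise along the closed loop and have an admissible pair (see also remark 3.1).

**Schema 2.1.** For $i=0,1,2,\dots$ select the weights $\varepsilon_i,\rho_i$, solve $P(t_i,x_{t_i})$ at the current state, and apply $\bar u^i$ on $[t_i,t_{i+1})$. □

Since $\bar T_i\ge\delta$, the closed loop trajectory $x^*$ coincides with $\bar x^i$ on $[t_i,t_{i+1}]$.

**3. Stability of the schema.** Stability has the same meaning as in [1], namely $x^*(t)\to0$ as $t\to\infty$.

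**Definition 3.1.** The terminal condition holds if for each point of $\Omega$ there is a control $u_s$ on $[0,\delta]$ whose trajectory $x_s$ from that point stays in $\Omega$ and satisfies, wherever $u_s$ is continuous,

$$\frac{d}{d\tau}q(x_s(\tau))+L(x_s(\tau),u_s(\tau))\le0. \tag{3.1}$$

**Definition 3.2.** Suppose that the terminal condition holds, and let

$$d_i=\min\{\delta,\ \bar T_i-T_{\min}\}.$$

Prolong the optimal process from $z_i$ by applying $u_s$ for the time $\delta-d_i$, which may be zero. The prolonged process $(x^i,u^i)$ ends in $\Omega$ at the moment $e_i=t_{i+1}+\bar T_i-d_i$. Its part on $[t_{i+1},e_i]$, with horizon $\bar T_i-d_i\ge T_{\min}$, is called the shifted pair. Put

$$\ell_i=\int_{t_i}^{t_{i+1}}L(x^i,u^i)\,dt,\qquad A_i=\int_{t_{i+1}}^{e_i}L(x^i,u^i)\,dt,\qquad Q_i=q(x^i(e_i)).\quad\square$$

**Theorem 3.1.** In the setting of chapters 1 and 2, suppose that there are $i_0\ge0$, $\xi\in(0,1)$ and $\varepsilon_{\min}>0$ for which:

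1. The terminal condition holds.
2. The initial problem $P(0,x_0)$ is solvable.
3. For $i\ge i_0$ the weights satisfy
$$\Delta\varepsilon_i\,A_i+\Delta\rho_i\,Q_i\le d_i+(1-\xi)\,\varepsilon_i\ell_i. \tag{3.2}$$
4. For $i\ge i_0$ we have $\varepsilon_i\ge\varepsilon_{\min}$.

Then schema 2.1 is defined for all $i$, and $x^*(t)\to0$ as $t\to\infty$.

Assumption 3 is the pair of inequalities of [1] written in one line. If $\bar T_i\ge T_{\min}+\delta$, then $d_i=\delta$ and $e_i=t_i+\bar T_i$, which gives [1, (3.2)]. Otherwise $d_i=\bar T_i-T_{\min}$ and $e_i=t_i+T_{\min}+\delta$, which gives [1, (3.3)].

*Proof*: The shifted pair is admissible at $x^*(t_{i+1})$, so by induction the schema never stops.

Let $S_i\ge0$ be the integral of $L$ over the appended piece. Integration of (3.1) gives $q(z_i)\ge Q_i+S_i$. We use this in the cost of the optimal pair at $t_i$, and we test the problem at $t_{i+1}$ with the shifted pair:

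$$
\begin{aligned}
V_i&\ \ge\ \bar T_i+\varepsilon_i(\ell_i+A_i-S_i)+\rho_i(Q_i+S_i),\\
V_{i+1}&\ \le\ \bar T_i-d_i+\varepsilon_{i+1}A_i+\rho_{i+1}Q_i .
\end{aligned}
$$

Subtraction gives

$$V_i-V_{i+1}\ \ge\ d_i+\varepsilon_i\ell_i+(\rho_i-\varepsilon_i)S_i-\Delta\varepsilon_iA_i-\Delta\rho_iQ_i. \tag{3.3}$$

Since $\rho_i\ge1\ge\varepsilon_i$, at every index satisfying (3.2) we obtain

$$V_i-V_{i+1}\ \ge\ \xi\varepsilon_i\ell_i\ \ge\ 0. \tag{3.4}$$

Fix $r>0$. If $i\ge i_0$ and $\|x^*(t)\|\ge r$ for some $t\in[t_i,t_{i+1}]$, then $\ell_i\ge\beta(r)$ by lemma 1.1. Hence $V_i-V_{i+1}\ge\xi\varepsilon_{\min}\beta(r)$. The sequence $(V_i)_{i\ge i_0}$ is non-negative and non-increasing, so there are at most

$$\frac{V_{i_0}}{\xi\,\varepsilon_{\min}\,\beta(r)} \tag{3.5}$$

such indices. Thus $\|x^*(t)\|<r$ for all large $t$. □

**Remark 3.1.** Optimality entered only through the upper bound for $V_{i+1}$. The proof therefore applies to any sequence of admissible pairs in which the pair chosen at $t_{i+1}$ costs no more than the shifted pair. Here $V_i$ is read as the cost of the chosen pair. Such a choice is always possible, whether or not the minimum is attained. This is the familiar principle of suboptimal predictive control [10, 12].

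**4. The quasi time optimal algorithm (QTO–RHC).** In this chapter we use two more assumptions from [1]: $q(0)=0$, and $\Omega$ contains a neighbourhood of zero. We first restate the rule of [1] for selecting the weights. Put

$$D_i=\int_{t_{i+1}}^{t_i+\bar T_i}L(\bar x^i,\bar u^i)\,dt+\begin{cases}0,& d_i=\delta,\\ q(z_i),& d_i<\delta.\end{cases}$$

**Algorithm 4.1.** The data are a set $\mathbf B\subset R^n$ and numbers $c,\alpha>0$, $\gamma>1$, $\xi\in(0,1)$. Start with $\varepsilon_0=0$ and $\rho_0\ge1$. At each instant $t_i$:

1. Solve $P(t_i,x_{t_i})$ with the current weights.
2. If $V_i>\rho_i c\alpha$, multiply $\rho_i$ by $\gamma$ and return to step 1.
3. If $\varepsilon_i=0$ and $\bar T_i=T_{\min}$, replace $\varepsilon_i$ by a number in $(0,1)$ and return to step 1.
4. Apply $\bar u^i$ on $[t_i,t_{i+1})$.
5. Set $\rho_{i+1}=\rho_i$. If the state is outside $\mathbf B$, set $\varepsilon_{i+1}=\varepsilon_i$. Otherwise set
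$$\varepsilon_{i+1}=\min\Big\{1,\ \varepsilon_i+(1-\xi)\frac{d_i+\varepsilon_i\ell_i}{D_i}\Big\}.$$

When $D_i=0$, the last formula may be given any value in $[\varepsilon_i,1]$.

**Theorem 4.1.** In the setting of chapters 1 and 2, let $q(0)=0$, let $\Omega$ contain a neighbourhood of zero, and let assumptions 1 and 2 of theorem 3.1 hold. Then algorithm 4.1 solves finitely many problems at each sampling instant, and $x^*(t)\to0$ as $t\to\infty$.

*Proof*: The weight $\varepsilon_i$ never decreases, so step 3 acts at most once in the whole run.

**A. The loop in step 2 ends.** Choose $r>0$ such that $q(x)<c\alpha$ for $\|x\|<r$. An admissible pair exists at $t_0$ by assumption, and at later instants the shifted pair is one. Prolong it repeatedly by pieces of length $\delta$ given by the terminal condition. By (3.1) and lemma 1.1, a piece that ends at a point of norm at least $r$ lowers $q$ by at least $\beta(r)$. As $q\ge0$, after finitely many pieces we have an admissible pair whose end point $z$ satisfies $\|z\|<r$. Its cost is $C+\rho_i q(z)$ with $C$ independent of $\rho_i$. This is less than $\rho_i c\alpha$ once $\rho_i$ is large.

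**B. Assumption 3 holds from some index on.** We have $S_i\le q(z_i)$, and $S_i=0$ when $d_i=\delta$. Hence $A_i\le D_i$. The weights produced by step 5 therefore satisfy $\Delta\rho_i=0$ and

$$\Delta\varepsilon_iA_i\le\Delta\varepsilon_iD_i\le(1-\xi)(d_i+\varepsilon_i\ell_i),$$

which implies (3.2). By (3.4), the first value computed at $t_{i+1}$ is at most $V_i\le\rho_i c\alpha$, so it passes the test in step 2. After $t_0$, steps 2 and 3 can thus alter the weights only at the single instant, if any, at which step 3 acts.

**C. Assumption 4 holds from some index on.** By monotonicity it suffices to exclude that $\varepsilon_i=0$ for all $i$. In that event step 3 never acts. So $\bar T_i>T_{\min}$ for all $i$, and $\rho_i=\rho$ is constant by part B.

The function $q$ has a minimum at zero, so $\nabla q(0)=0$. Choose a new $r>0$ such that the ball $\|x\|<r$ lies in $\Omega$ and

$$\rho\,|\nabla q(x)^Tf(x,u)|\le\tfrac12\qquad\text{for }\|x\|<r,\ u\in U.$$

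Along any trajectory inside this ball, $t+\rho q(x(t))$ is strictly increasing. If $\|z_i\|<r$, then stopping the optimal process slightly earlier would give a cheaper admissible pair. Hence $\|z_i\|\ge r$ for every $i$.

Now (3.3) gives $V_i-V_{i+1}\ge d_i+S_i$. Either $d_i\ge\delta/2$, or the appended piece lasts longer than $\delta/2$. In the second case $S_i\ge\beta(r)$ by lemma 1.1, because the piece starts at $z_i$. So $V_i$ falls by at least $\min\{\delta/2,\beta(r)\}$ at every step, which contradicts $V_i\ge0$.

Theorem 3.1 now gives the convergence. □

Part C also settles a case passed over in [1]. Lemma 4.1 of that paper shows that either $\mathbf B$ is reached or $\bar T_i<T_{\min}+\delta$ for some $i$, whereas step 3 requires the equality $\bar T_i=T_{\min}$.

**Remark 4.1.** Suppose that $q(x)\le c\alpha$ implies $x\in\Omega$, as it does in the quadratic design of [1, chapter 5]. Then the terminal constraint may be left out of the minimization in step 1, provided that the minimum is still attained. A solution that passes step 2 has $q(z_i)\le V_i/\rho_i\le c\alpha$, so it is admissible. Every upper bound for the optimal cost used above remains valid, and the proof is unchanged.

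**Conclusions.** The stability theorem of [1] follows from inequality (3.4) and lemma 1.1. The intermediate optimization problems, the three cases, the bound on the horizons, the exponential bound on the state and the final appeal to Barbalat's lemma all disappear. Several standing assumptions of [1] are not used in theorem 3.1 either: boundedness of $\Omega$, the global Lipschitz condition, the quadratic lower bound for $q$, and asymptotic controllability. The proof also yields the explicit bound (3.5) on the number of sampling intervals after $t_{i_0}$ in which the norm of the state reaches a given level.
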